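\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{observation}{Observation}

\newcommand{\core}{\mathrm{core}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Threshold Approach to Worst-Case Fairness in Nonnegative Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonchi\c{s} and Istrate bounded the additive error of a ``reverse greedy'' algorithm for minimizing R\'enyi entropy over the core of a nonnegative convex game. Their bound involves two packing constants that depend on the game. We give a short proof of their theorem that makes no use of these constants. It consists of one inequality, obtained by stopping the algorithm at a threshold, and a comparison of two power means.

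The proof also gives a stronger result. For every such game and every order $\lambda>0$ the error is at most $\frac{\log_2\lambda}{\lambda-1}$, read as $\log_2 e$ when $\lambda=1$. For each $\lambda$ this is the best possible guarantee for the algorithm, even on induced subgraph games with positive weights.
\end{abstract}

\section{Introduction}

The core of a cooperative game usually contains many allocations, and some of them may be far less equal than others. When nobody can impose a rule such as the Shapley value, it is natural to ask how unequal a stable outcome can be. Bonchi\c{s} and Istrate \cite{BI12}, guided by an analogy with the price of anarchy, turned this question into a family of measures of \emph{worst-case fairness}. With the equal split as a benchmark, evaluating their measure amounts to minimizing the R\'enyi entropy $H_\lambda$ over the integer points of the core.

The main theorem of \cite{BI12} states that on convex games a reverse greedy algorithm solves this problem with additive error at most
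\[
\frac{\log_2(\beta\lambda)}{\lambda-1}\quad (0<\lambda<1),
\qquad\qquad
\frac{\log_2(\alpha\lambda)}{\lambda-1}\quad (\lambda>1),
\]
where $\beta\le 1\le\alpha$ depend on the game. The result belongs to a line of work on minimum entropy set cover begun by Halperin and Karp \cite{HK05}. For that problem Cardinal, Fiorini and Joret \cite{CFJ08} obtained the sharp error $\log_2 e$, and Cardinal and Dumeunier \cite{CD08} extended the analysis to power means.

The set cover proofs follow each ground element from its optimal part to its greedy part. A general game has no ground elements. The proof in \cite{BI12} supplies a substitute by cutting every optimal payoff into pieces, one for each round of the algorithm. The constants $\alpha$ and $\beta$ record how badly the pieces fit the greedy payoffs. The companion paper \cite{BI14} treats Shannon entropy in the same way. Each class of games then needs a further argument to control the constants; for spanning trees it involves flows in networks with several layers.\footnote{All statements about \cite{BI12,BI14} refer to the arXiv versions.}

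In this paper we avoid matching the two allocations with each other. We observe that, for every threshold $t$,
\begin{quote}
\emph{the total amount by which the payoffs of a core allocation exceed $t$ is at most the sum of the greedy payoffs that exceed $t$.}
\end{quote}
Both quantities are tail probabilities, and the entropy bound follows by taking power means. There is no decomposition into pieces, no use of integrality, and no need to treat $\lambda<1$ and $\lambda>1$ separately. We obtain the theorem of \cite{BI12} with $\alpha$ and $\beta$ replaced by $1$. We are not aware of an earlier proof of this bound for general nonnegative convex games.

The tools are familiar ones. Our use of convexity is, in dual form, the standard submodular inequality of Nemhauser, Wolsey and Fisher \cite{NWF78}, which Wolsey \cite{W82} applied along a greedy run for submodular cover. Power means, and the constant they produce, appear for set cover in \cite{CD08}. Comparing entropies through the tails of the probability of a random outcome is the information spectrum (or profile) method used for minimum entropy couplings in \cite{CKQGK23,SY23}. Our contribution is the threshold inequality for the core and the observation that it suffices.

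Section~2 collects definitions and Section~3 recalls the fairness measure. Section~4 states the main result and derives the theorem of \cite{BI12} from it; the proof is in Section~\ref{sec:proof}. Section~5, which that proof does not need, shows that the bound is tight.

\section{Preliminaries}

Logarithms are in base $2$. We write $z^+=\max\{z,0\}$ and $x(S)=\sum_{j\in S}x_j$.

A \emph{game} $\Gamma=(N,f)$ consists of a finite set $N$ and a function $f:2^N\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$ and $f(N)>0$. These sign conventions, implicit in \cite{BI12}, are what allows allocations to be read as probability distributions. The \emph{marginal value} of player $j$ in a coalition $A\ni j$ is
\[
m_j(A)=f(A)-f(A\setminus\{j\}).
\]

\begin{definition}
The game $\Gamma$ is \emph{convex} if $m_j(A)\le m_j(B)$ whenever $j\in A\subseteq B$ (equivalently, if $f$ is supermodular). Its \emph{core} is
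\[
\core(\Gamma)=\{x\in\mathbb{R}^N:\ x(N)=f(N),\ x(S)\ge f(S)\text{ for all }S\subseteq N\}.
\]
A \emph{cover} is an integer point of the core.
\end{definition}

Core allocations are nonnegative. In a convex game $f$ is nondecreasing, because $m_j(A)\ge f(\{j\})\ge0$.

\begin{definition}
The \emph{R\'enyi entropy} of order $\lambda>0$ of a distribution $p$ is
\[
H_\lambda(p)=\frac{1}{1-\lambda}\log\sum_j p_j^\lambda\quad(\lambda\ne1),
\qquad
H_1(p)=-\sum_j p_j\log p_j .
\]
The entropy of a nonzero nonnegative vector is that of its normalization.
\end{definition}

The \emph{power mean} of order $s$ of a positive random variable $W$ is
\[
M_s(W)=(\E W^s)^{1/s}\quad(s\ne0),\qquad M_0(W)=2^{\E\log W}.
\]
All such expectations below are finite. We use two elementary properties, valid for every real $s$.
\begin{itemize}
\item[(M1)] If $W$ and $W'$ are independent then $M_s(WW')=M_s(W)M_s(W')$.
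\item[(M2)] If $\Pr[W>t]\le\Pr[W'>t]$ for all $t>0$ then $M_s(W)\le M_s(W')$.
\end{itemize}
The first is immediate. For the second, evaluate the two quantile functions at the same uniform random point. This gives copies of the variables with $W\le W'$ pointwise, and $M_s$ respects the pointwise order.

\section{The worst-case fairness of a convex game}

\begin{definition}[\cite{BI12}]
Let $\Gamma$ be an integer-valued convex game and $U$ the uniform distribution on $N$. The \emph{strictly egalitarian $\lambda$-worst-case fairness} of $\Gamma$ is
\[
Fair_\lambda(\Gamma,U)=\max\{D_\lambda(x\parallel U):\ x\text{ is a cover of }\Gamma\},
\]
where $D_\lambda(x\parallel U)=\log|N|-H_\lambda(x)$ is the R\'enyi divergence from $U$.
\end{definition}

The maximum is attained by the covers of least entropy. We call them \emph{optimal} and write $OPT$ for one of them.

\section{Results}

Figure~\ref{fig:rg} displays the algorithm of \cite{BI12}. We denote by $l$ its number of rounds, so that it visits the coalitions $N=A_0\supset A_1\supset\dots\supset A_l$. Everything below holds however ties are broken.

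\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.86\textwidth}
\textbf{ReverseGreedy}

\smallskip
Set $A_0:=N$ and $y:=0$.

For $r=1,2,\dots$, as long as some $j\in A_{r-1}$ has $m_j(A_{r-1})>0$:

\qquad pick $i_r\in A_{r-1}$ with the largest marginal value in $A_{r-1}$;

\qquad set $y_{i_r}:=m_{i_r}(A_{r-1})$ and $A_r:=A_{r-1}\setminus\{i_r\}$.

Return $RG:=y$.
\end{minipage}}
\caption{The reverse greedy algorithm on a game $(N,f)$.}
\label{fig:rg}
\end{figure}

The feasibility of the output goes back to Shapley \cite{S71}. The short argument is recalled in the Appendix.

\begin{lemma}\label{lem:core}
If $\Gamma$ is convex then $RG\in\core(\Gamma)$. If $f$ is also integer-valued then $RG$ is a cover.
\end{lemma}

\subsection{Main result}

Put
\[
c_\lambda=\frac{\log\lambda}{\lambda-1}\quad(\lambda\ne1),\qquad c_1=\log e .
\]

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a nonnegative convex game. For every $x\in\core(\Gamma)$, integral or not, and every $\lambda>0$,
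\[
H_\lambda(RG)\le H_\lambda(x)+c_\lambda .
\]
\end{theorem}

We need the packing constants only to state the theorem of \cite{BI12}. Define
\[
a_r^j=[f(A_{r-1})-f(A_r)]-[f(A_{r-1}\setminus\{j\})-f(A_r\setminus\{j\})].
\]
Consider the integer arrays $(Z_r^j)$ with $0\le Z_r^j\le a_r^j$ for which $(\sum_r Z_r^j)_{j\in N}$ is an optimal cover. Then $\alpha$ is the least positive number such that one of these arrays has $\sum_j Z_r^j\le\alpha\, y_{i_r}$ for all $r$. Likewise $\beta$ is the greatest positive number such that one of them has $\sum_j Z_r^j\ge\beta\, y_{i_r}$ for all $r$.

\begin{corollary}[Theorem 1 of \cite{BI12}]\label{cor:BI}
For every nonnegative convex game for which the constant in question is defined,
\begin{align*}
H_\lambda(RG)&\le H_\lambda(OPT)+\frac{\log(\beta\lambda)}{\lambda-1} &&(0<\lambda<1),\\
H_\lambda(RG)&\le H_\lambda(OPT)+\frac{\log(\alpha\lambda)}{\lambda-1} &&(\lambda>1).
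\end{align*}
\end{corollary}

\begin{proof}
We have $\sum_{r,j}Z_r^j=f(N)=\sum_r y_{i_r}$, so summing the defining inequalities over $r$ gives $\beta\le1\le\alpha$. Both error terms are therefore at least $c_\lambda$, and Theorem~\ref{thm:main} applies with $x=OPT$.
\end{proof}

The same choice of $x$ gives the guarantee for fairness.

\begin{corollary}
For every nonnegative integer-valued convex game $\Gamma$ and every $\lambda>0$,
\[
D_\lambda(RG\parallel U)\ge Fair_\lambda(\Gamma,U)-c_\lambda .
\]
\end{corollary}

\begin{observation}
Let $g$ be nondecreasing and submodular, with $g(\emptyset)=0<g(N)$. Then $f(S)=g(N)-g(N\setminus S)$ is a nonnegative convex game. Its core is the base polytope of $g$, and ReverseGreedy on $f$ is the ordinary greedy algorithm on $g$. So greedy has additive error at most $\log e$ on every instance of the minimum entropy submodular set cover problem of \cite{BI14}.
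\end{observation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $x\in\core(\Gamma)$ and write $y=RG$.

\begin{lemma}\label{lem:threshold}
For every $t>0$,
\[
\sum_{j\in N}(x_j-t)^+\ \le\sum_{j:\,y_j>t}y_j .
\]
\end{lemma}

\begin{proof}
Let $A$ be the first of $A_0,\dots,A_l$ in which no marginal value exceeds $t$. It exists because $A_l$ has this property. Each player outside $A$ was paid more than $t$, and together they were paid $f(N)-f(A)$.

Let $S=\{j:x_j>t\}$. Delete the players of $S\cap A$ from $A$ one at a time. By convexity each deletion lowers $f$ by at most $t$. Hence
\[
f(N)-x(S)=x(N\setminus S)\ \ge\ x(A\setminus S)\ \ge\ f(A\setminus S)\ \ge\ f(A)-t|S|,
\]
where the first two inequalities hold because $x$ is nonnegative and lies in the core. Rearranging,
\[
\sum_{j\in N}(x_j-t)^+=x(S)-t|S|\ \le\ f(N)-f(A)\ \le\sum_{j:\,y_j>t}y_j .\qedhere
\]
\end{proof}

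\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $f(N)=1$, which makes $x$ and $y$ probability distributions. Let $X=x_J$, where player $J$ is drawn according to $x$, and let $Y=y_I$, where $I$ is drawn according to $y$. Let $V$ be uniform on $(0,1)$ and independent of $X$. By Lemma~\ref{lem:threshold}, for every $t>0$,
\[
\Pr[VX>t]=\sum_{j:\,x_j>t}x_j\Big(1-\frac{t}{x_j}\Big)\ \le\sum_{j:\,y_j>t}y_j=\Pr[Y>t].
\]
Properties (M1) and (M2) now give
\[
M_{\lambda-1}(V)\,M_{\lambda-1}(X)\le M_{\lambda-1}(Y).
\]
Directly from the definitions, $M_{\lambda-1}(X)=2^{-H_\lambda(x)}$ and $M_{\lambda-1}(Y)=2^{-H_\lambda(y)}$. Also $M_{\lambda-1}(V)=2^{-c_\lambda}$, since $\E V^{\lambda-1}=1/\lambda$ and $\E\log V=-\log e$. Taking logarithms completes the proof.
\end{proof}

\subsection{Further comments}

The factor $V$ has a discrete counterpart in set cover \cite{CFJ08,CD08}. There, the elements of an optimal part of size $c$ land in greedy parts of sizes at least $c,c-1,\dots,1$. Lemma~\ref{lem:threshold} keeps only what this fact implies for the two distributions. That consequence holds even when there are no elements to follow.

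The difference between the bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:BI} can be arbitrarily large, already with three players.

\begin{example}
Fix $0<\lambda<1$. For an integer $k\ge3$ let $N=\{1,2,3\}$ and, omitting braces,
\begin{gather*}
f(1)=f(2)=1,\qquad f(3)=0,\\
f(12)=k-1,\qquad f(13)=f(23)=k,\qquad f(123)=2k.
\end{gather*}
This game is convex. The vertices of the core of a convex game are the vectors of marginal contributions along orderings of the players \cite{S71}. Up to exchanging players $1$ and $2$, they are here
\[
(k,k,0),\qquad(1,k,k-1),\qquad(1,k-2,k+1).
\]
The strictly concave function $\sum_j x_j^\lambda$ is minimized only at vertices. It equals $2k^\lambda$ at the first one and $2k^\lambda+1-o(1)$ at the others. So for large $k$ the only optimal cover is $(k,k,0)$.

Up to the same exchange, ReverseGreedy removes players $3,1,2$ and pays them $k+1,\,k-2,\,1$. One computes $(a_r^1)_r=(2,k-2,0)$ and $(a_r^2)_r=(2,k-3,1)$. Both sum to $k$, so the only admissible array has $Z_r^j=a_r^j$ for $j=1,2$ and $Z_r^3=0$. Its totals in the three rounds are $4,\,2k-5,\,1$, whence $\beta=4/(k+1)$. The error term of Corollary~\ref{cor:BI} thus tends to infinity with $k$, while that of Theorem~\ref{thm:main} remains $c_\lambda$.
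\end{example}

\section{The case of Induced Subgraph Games}

A loopless graph with nonnegative edge weights defines an \emph{induced subgraph game} \cite{DP94}. The players are the vertices, and $f(S)$ is the total weight of the edges inside $S$. The marginal value $m_j(A)$ is the weighted degree of $j$ within $A$, so the game is convex.

For these games the error bound $c_\lambda$ is Theorem~3(1) of \cite{BI12}, proved there by constructing an array that witnesses $\alpha=\beta=1$. It is now a special case of Theorem~\ref{thm:main}. The same games show that the constant cannot be lowered.

\begin{theorem}\label{thm:tight}
For all $\lambda>0$ and $\varepsilon>0$ there is an induced subgraph game with positive integer weights such that
\[
H_\lambda(RG)>H_\lambda(OPT)+c_\lambda-\varepsilon .
\]
\end{theorem}

For set cover, tightness is known when $\lambda\ge1$ \cite{CFJ08,CD08}. We borrow from those papers the idea of setting a geometric distribution against a uniform one.

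\subsection{Proof of Theorem~\ref{thm:tight}}

\begin{proof}
Let $k\ge2$ and $q=1-1/k$. Take a complete bipartite graph with left vertices $u_1,\dots,u_L$ and $k$ right vertices. Give every edge at $u_r$ the integer weight $wq^r$, where $w=k^L$.

Pay the weight of each edge to its right endpoint. The result is a cover, since every edge inside a coalition is paid to one of its members. It is uniform on $k$ players, so $H_\lambda(OPT)\le\log k$.

Suppose the algorithm has removed exactly $u_1,\dots,u_{r-1}$, where $r\le L$. Then $u_s$ has marginal value $kwq^s$ for $s\ge r$, and each right vertex has marginal value $w(q^r+\dots+q^L)<kwq^r$. So $u_r$ is removed next. Consequently the nonzero entries of $RG$ are proportional to $q,q^2,\dots,q^L$. Summing the geometric series,
\[
\lim_{L\to\infty}H_\lambda(RG)-\log k=
\begin{cases}
\dfrac{\log\big(k(1-q^\lambda)\big)}{\lambda-1}, & \lambda\ne1,\\[2ex]
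(k-1)\log\dfrac{k}{k-1}, & \lambda=1.
\end{cases}
\]
In both cases the right-hand side tends to $c_\lambda$ as $k\to\infty$. It remains to take $k$, and then $L$, sufficiently large.
\end{proof}

\section*{Conclusions}

A single threshold inequality shows that ReverseGreedy has additive error at most $c_\lambda$ on nonnegative convex games, for all $\lambda>0$ at once. No smaller constant works for this algorithm. Two questions are not addressed here.
\begin{itemize}
\item Does Lemma~\ref{lem:threshold} have a useful analogue for a nonuniform benchmark, such as the Shapley value?
\item For set cover and $\lambda\ge1$, improving on $c_\lambda$ is NP-hard \cite{CFJ08,CD08}. What is the best error achievable in polynomial time for convex games when $0<\lambda<1$?
\end{itemize}

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:core}}

All marginal values in $A_l$ are zero, and by convexity and monotonicity the same holds in its subsets. We may therefore go on removing players in any order, paying each its marginal value $0$, without changing $y$. Then $y_j=m_j(B_j)$ for every $j$, where $B_j$ is the coalition from which $j$ is removed. For $S\subseteq N$, convexity and telescoping give
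\[
y(S)=\sum_{j\in S}m_j(B_j)\ \ge\ \sum_{j\in S}m_j(B_j\cap S)=f(S),
\]
with equality when $S=N$. If $f$ is integer-valued, so is $y$. \qed

\end{document}
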